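# On the distance to independence of the log-average periodogram for Gaussian processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the second-order statistics of the log-average periodogram of a stationary Gaussian process determine how far its whole joint law is from independence. The total variation distance to the product of the marginals has the order of the Frobenius norm of the off-diagonal correlations, truncated at one. No smoothness of the spectral density is required, long memory is allowed, and the constants depend neither on the length $k$ of the series nor on the number $m$ of averaged frequencies. As a consequence, the log-average periodogram is asymptotically independent, uniformly over an $\alpha$-Hölder class with $\alpha\le1/4$, exactly when $m\gg k^{(1-4\alpha)/(3-4\alpha)}$. Without any smoothness, $m\gg k^{1/3}\log^{2/3}k$ suffices. The proof rests on a dimension-free inequality for the block norms of an arbitrary well-conditioned Gaussian vector.

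## 1 Introduction

Let $y_0,\dots,y_N$ be $k=N+1\ge2$ consecutive values of a centred stationary Gaussian process with spectral density $f$, normalized so that $\operatorname{Cov}(y_0,y_n)=(2\pi)^{-1}\int_{-\pi}^{\pi}f(x)e^{inx}\,dx$. Put $x_s=\pi s/N$, $c_0=c_N=2^{-1/2}$, and $c_n=1$ otherwise. The discrete cosine transform gives the spectral components
$$Y_s=\sum_{n=0}^N D_{sn}y_n,\qquad D_{sn}=\sqrt{2/N}\,c_sc_n\cos(nx_s),\qquad s=0,\dots,N,$$
where the matrix $D$ is orthogonal. Divide the indices into $T=\lfloor k/m\rfloor$ consecutive bins $B_1,\dots,B_T$ of size $m$, the last one absorbing the remainder, and write $m_j=|B_j|$. The log-average periodogram is
$$Y_j^*=\log\Big(\frac1{m_j}\sum_{s\in B_j}Y_s^2\Big),\qquad j=1,\dots,T.$$

Estimators of the spectral density, of Toeplitz covariance matrices and of the memory parameter use the $Y_j^*$ as responses in a regression (Robinson, 1995; Klockmann and Krivobokova, 2024). The errors of this regression are dependent. Ephraim and Roberts (2005) computed the covariance of the log-periodogram. Klockmann and Krivobokova (2023) approximated $\operatorname{Cov}(Y_j^*,Y_l^*)$ for fixed $m$ and Hölder continuous $f$, and used the approximation to decorrelate the responses. The underlying question is when the whole vector $(Y_1^*,\dots,Y_T^*)$ may be treated as independent, and whether its covariances are enough to decide this.

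Comparing the Gaussian vectors themselves does not answer the question. Their total variation distance is governed by the sum of the squared correlations of the $Y_s$ (Devroye et al., 2018), which in general does not tend to zero, even for analytic $f$. Golubev et al. (2010) pointed out this obstruction and proved instead a Le Cam equivalence, for Sobolev smoothness above $1/2$. Choudhuri et al. (2004) proved contiguity of the Whittle measure under short memory. Robinson (1995) and Faÿ (2008) control moments of functions of finitely many ordinates at a time, and Pérez Castillo et al. (2026) give the exact joint law for an Ornstein–Uhlenbeck process. For general Gaussian polynomials, asymptotic independence has been quantified for a fixed number of variables, using smooth test functions (Nourdin et al., 2016) or Wasserstein distances (Vecer, 2026). To our knowledge, the order of the distance to independence of the whole log-average periodogram has not been determined.

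This paper determines that order, for every $k$ and $m$, in terms of the correlation matrix alone. We then derive how much averaging is needed for a given smoothness, and how much trimming suffices under long memory.

## 2 Main result

For a set $J\subset\{1,\dots,T\}$ of bins, define
$$\mathrm{TV}_J=d_{TV}\Big(\mathcal L\big((Y_j^*)_{j\in J}\big),\ \bigotimes_{j\in J}\mathcal L(Y_j^*)\Big),\qquad \rho_J^2=\sum_{j,l\in J,\ j\ne l}\operatorname{Corr}(Y_j^*,Y_l^*)^2 .$$
We drop the subscript when all bins are used. Extend $f$ periodically. Let $f_s$ be the average of $f$ over the interval $I_s$ of length $\pi/N$ centred at $x_s$, and let $F_j$ be the mean of the $f_s$ over $s\in B_j$. We assume that, for some $K\geq 1$,
$$\Big(\frac1{|I|}\int_If\Big)\Big(\frac1{|I|}\int_I\frac1f\Big)\le K\quad\text{for every interval }I,\tag{A1}$$
$$K^{-1}\le f_s/F_j\le K\quad\text{for all } s\in B_j,\ j\in J.\tag{A2}$$

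If $0<\epsilon\le f\le M$, both assumptions hold with $K=M/\epsilon$ for all $k$, $m$ and $J$. Assumption (A1) is Muckenhoupt's $A_2$ condition. It says that the past and the future of the process are at a positive angle (Helson and Szegő, 1960; Hunt et al., 1973), and it admits poles and zeros $|x|^{-2d}$ with $|d|<1/2$. For fixed $m$ it implies (A2), with $2mK$ in place of $K$.

**Theorem 1.** *Under (A1) and (A2) there are constants $c,C>0$, depending only on $K$, such that*
$$c\min(1,\rho_J)\le \mathrm{TV}_J\le C\rho_J,\qquad 1-\mathrm{TV}_J\le C\rho_J^{-2}.$$

Thus the log-average periodogram is asymptotically independent in total variation if and only if $\rho_J\to0$. It is asymptotically singular to the product of its marginals when $\rho_J\to\infty$.

Theorem 1 follows from an inequality that does not involve stationarity. Let $X=(X_j)_{j\in J}$ be a centred Gaussian vector with blocks $X_j\in\mathbb R^{m_j}$, where $m\le m_j\le2m$. Suppose that its covariance matrix $R=[R_{jl}]$ satisfies $I\le R\le\kappa I$. Put $S_j=X_j^\top X_j$ and
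$$w_{jl}=\|R_{jl}\|_F^2\ \ (j\ne l),\qquad w_{jj}=0,\qquad r_j=\sum_lw_{jl},$$
$$\delta^2=\frac1{m^2}\sum_{j,l}w_{jl}^2,\qquad \eta_q^2=\frac1{m^2}\sum_j\min(r_j,r_j^q).$$

**Theorem 2.** *Let $\mathrm{TV}$ be the total variation distance between the law of $(S_j)_{j\in J}$ and the product of its marginals. For every integer $q\ge2$,*
$$\mathrm{TV}\le C_{\kappa,q}(\delta+\eta_q),\qquad 1-\mathrm{TV}\le C_\kappa\delta^{-2}.$$
*If $\eta_q\le K'\delta$, then also $\mathrm{TV}\ge c_{\kappa,q,K'}\min(1,\delta)$.*

Below, $\lesssim$ and $\asymp$ hide constants that depend only on the parameters of the statement being proved. They never depend on $k$, $m$ or $J$.

## 3 Derivation of the total variation bounds

We first show that $\delta$ has the order of the Frobenius norm of the off-diagonal correlations. We then prove Theorem 2, and finally check that $\eta_q\lesssim\delta$ for stationary processes.

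### 3.1 The correlations

**Lemma 1.** *In the setting of Theorem 2, $\operatorname{Corr}(\log S_j,\log S_l)\asymp w_{jl}/m$ for $j\neq l$.*

*Proof.* Frullani's formula $\log x=\int_0^\infty(e^{-u}-e^{-ux})\,du/u$ gives
$$\operatorname{Cov}(\log S_j,\log S_l)=\int_0^\infty\!\!\int_0^\infty\operatorname{Cov}(e^{-uS_j},e^{-vS_l})\,\frac{du\,dv}{uv}.$$
The Schur determinant formula shows that $Ee^{-uS_j-vS_l}=e^{\xi}\,Ee^{-uS_j}Ee^{-vS_l}$, where $\xi=-\frac12\log\det(I-Q)$ and
$$Q=4uv\,(I+2uR_{jj})^{-1/2}R_{jl}(I+2vR_{ll})^{-1}R_{lj}(I+2uR_{jj})^{-1/2}.$$
Since $R_{jl}R_{ll}^{-1}R_{lj}\le R_{jj}-I\le(1-1/\kappa)R_{jj}$, we have $0\le Q\le(1-1/\kappa)I$. Hence
$$\frac{2uv\,w_{jl}}{(1+2\kappa u)(1+2\kappa v)}\le\frac{\operatorname{tr}Q}2\le\xi\le\frac{\kappa\operatorname{tr}Q}2\le\frac{2\kappa uv\,w_{jl}}{(1+2u)(1+2v)}.$$
The covariance under the integral lies between $\xi\,Ee^{-uS_j}Ee^{-vS_l}$ and $\xi\,Ee^{-uS_j-vS_l}$. It therefore lies between $\xi(1+2\kappa u)^{-m_j/2}(1+2\kappa v)^{-m_l/2}$ and $\xi(1+2u)^{-m_j/2}(1+2v)^{-m_l/2}$. Integration gives
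$$\frac{2w_{jl}}{\kappa^2m_jm_l}\le\operatorname{Cov}(\log S_j,\log S_l)\le\frac{2\kappa w_{jl}}{m_jm_l}.$$

For the variance, $S_j$ has the law of $\chi^2_{m_j}\cdot\theta^\top R_{jj}\theta$, with $\theta$ uniform on the sphere and independent of the first factor. We have $\operatorname{Var}\log\chi^2_{m_j}\asymp1/m$ and $\operatorname{Var}\log(\theta^\top R_{jj}\theta)\le\operatorname{Var}(\theta^\top R_{jj}\theta)\lesssim1/m$. Thus $\operatorname{Var}\log S_j\asymp1/m$. ∎

### 3.2 The upper bound

Let $R_0$ be the block-diagonal part of $R$, and put $R_\tau=R_0+\tau(R-R_0)$ for $0\le\tau\le1$. Write $E_\tau$ for expectation under $\mathcal N(0,R_\tau)$. Under $E_0$, the $S_j$ are independent and have their original marginals.

**Proposition 1.** *If $h$ is a measurable function of $(S_j)_{j\in J}$ of at most polynomial growth, then*
$$\Big|\frac{d}{d\tau}E_\tau h\Big|\lesssim(\delta+\eta_q)\,(E_\tau h^2)^{1/2}.$$

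Taking $h$ to be an indicator proves the first inequality of Theorem 2.

The proof uses the two symmetries of $h$. Changing the sign of a block expands the derivative along walks, and rotating a block gains the factor $1/m$. Decoupling one block at a time is an idea from the cavity method (Talagrand, 2011) and from tree expansions (Brydges and Kennedy, 1987). The resulting terms are summed in the space of Bargmann (1961).

**Notation.** For an entire function $U(z)=\sum_{\mathbf n}u_{\mathbf n}z^{\mathbf n}$ of $z=(z_j)_{j\in J}$, $z_j\in\mathbb C^{m_j}$, let
$$\|U\|_*^2=\sum_{\mathbf n}\mathbf n!\,|u_{\mathbf n}|^2=E|U(Z)|^2,$$
where $Z$ is a standard complex Gaussian vector. For polynomials $U,V$ of bounded degree and any matrix $Q$,
$$\begin{aligned}&\|UV\|_*\lesssim\|U\|_*\|V\|_*,&&\|z^\top Qz\|_*\lesssim\|Q\|_F,\\ &\|z^\top Q\nabla U\|_*\lesssim\|Q\|\,\|U\|_*,&&\|\nabla^\top Q\nabla U\|_*\lesssim\|Q\|_F\|U\|_*.\end{aligned}\tag{1}$$
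The first bound follows from hypercontractivity (Janson, 1997). The others follow because, on homogeneous polynomials of degree $n$, the norm $\|\cdot\|_*$ is $\sqrt{n!}$ times the Euclidean norm of the symmetric coefficient tensor.

Let $p_\Gamma$ be the density of $\mathcal N(0,\Gamma)$, and write $\hat\psi(z)=\int e^{z^\top x}\psi(x)\,dx$. If $\Gamma\ge I$ and $\int\psi^2/p_\Gamma<\infty$, then
$$\int\psi^2/p_\Gamma\le\big\|\hat\psi(z)\,e^{-z^\top\Gamma z/2}\big\|_*^2.\tag{2}$$
Indeed, the Segal–Bargmann isometry gives equality when $z$ is replaced by $\Gamma^{-1/2}z$ on the right, and composition with a contraction does not increase $\|\cdot\|_*$.

Regard $h$ as a function of $x$. For a polynomial $U$ define
$$\Lambda_\Gamma(U)=\int h(x)\,[U(-\nabla)p_\Gamma](x)\,dx .$$
The transform of $U(-\nabla)p_\Gamma$ is $U(z)e^{z^\top\Gamma z/2}$. Along a smooth path of covariance matrices, the heat equation gives
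$$\frac d{du}\Lambda_{\Gamma(u)}(U)=\Lambda_{\Gamma(u)}\big(\tfrac12U\,z^\top\Gamma'(u)z\big).\tag{3}$$
In particular, with $a_{jl}(z)=z_j^\top R_{jl}z_l$,
$$\frac d{d\tau}E_\tau h=\frac12\sum_{j\ne l}\Lambda_{R_\tau}(a_{jl}).\tag{4}$$

**Step 1: expansion along walks.** Suppose that $I\le\Gamma\le\kappa I$ and that $\Gamma_{jl}=\theta_{jl}R_{jl}$ for $j\neq l$, with $\theta_{jl}\in[0,1]$. For $u\in[0,1]$, let $\Gamma^{j,u}$ be obtained by multiplying the off-diagonal blocks in row and column $j$ by $u$. This matrix is a convex combination of $\Gamma$ and of its conjugate by the sign change of block $j$, so it has the same two properties.

If $U$ is odd in $z_j$, then $\Lambda_{\Gamma^{j,0}}(U)=0$, because $h$ and $p_{\Gamma^{j,0}}$ are even in $x_j$. By (3),
$$\Lambda_\Gamma(U)=\int_0^1\sum_{l\ne j}\theta_{jl}\,\Lambda_{\Gamma^{j,u}}(Ua_{jl})\,du.\tag{5}$$

Call an index $j$ *light* if $r_j\le1/(64q)$, and *heavy* otherwise. A *walk* is a sequence $\gamma=(j_0,\dots,j_p)$ with $p\ge1$ in which consecutive indices differ. Put
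$$U_\gamma=\prod_{i=1}^pa_{j_{i-1}j_i},\qquad w_\gamma=\prod_{i=1}^pw_{j_{i-1}j_i}.$$
Start from the walks of length one in (4). Stop a walk as soon as it contains a heavy index, repeats an index, or has length $q$. If a walk is not stopped, $U_\gamma$ is linear in $z_{j_p}$, and we extend the walk by applying (5) with $j=j_p$. With $\mathcal W$ the set of stopped walks, we obtain
$$\frac d{d\tau}E_\tau h=\frac12\sum_{\gamma\in\mathcal W}\int_{[0,1]^{p-1}}\theta_\gamma(\mathbf u)\,\Lambda_{\Gamma_\gamma(\mathbf u)}(U_\gamma)\,d\mathbf u,\qquad0\le\theta_\gamma\le1.\tag{6}$$
Only the rows and columns of the light indices $j_1,\dots,j_{p-1}$ have been changed. Therefore
$$\|\Gamma_\gamma(\mathbf u)-R_\tau\|_F^2\le2q\cdot\frac1{64q}=\frac1{32}.\tag{7}$$

**Step 2: rotations.** Fix $\gamma$ and $\Gamma=\Gamma_\gamma(\mathbf u)$, and write $j=j_0$, $l=j_1$. We construct a polynomial $V$ of degree at most $2q+4$ that vanishes whenever $z_i=0$ for some index $i$ of $\gamma$, and satisfies
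$$\Lambda_\Gamma(V)=\Lambda_\Gamma(U_\gamma),\qquad\|V\|_*^2\lesssim m^{-2}(1+w_{jl})\,w_\gamma.\tag{8}$$
For $m=1$ we take $V=U_\gamma$ and use (1). Now let $m\ge2$.

For two coordinates $a,b$ of block $j$, let $L_{ab}=z_a\partial_b-z_b\partial_a$. This operator commutes with the transform $\psi\mapsto\hat\psi$, and $h$ is invariant under the rotations it generates. Hence, for every polynomial $P$,
$$\Lambda_\Gamma\big(L_{ab}P+P\,L_{ab}(z^\top\Gamma z/2)\big)=0.$$
Let $U$ be homogeneous of degree $\nu\ge1$ in $z_j$. Take $P=L_{ab}U$ and sum over $a<b$. Writing $\nabla_j$ and $\Delta_j$ for the gradient and the Laplacian in $z_j$, we have
$$\sum_{a<b}L_{ab}^2U=z_j^\top z_j\,\Delta_jU-\nu(\nu+m_j-2)U,$$
$$\sum_{a<b}L_{ab}U\,L_{ab}(z^\top\Gamma z/2)=z_j^\top z_j\,(\Gamma z)_j^\top\nabla_jU-\nu U\,z_j^\top(\Gamma z)_j.$$
It follows that $\Lambda_\Gamma(U)=\Lambda_\Gamma(\mathcal T_jU)$, where
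$$\mathcal T_jU=\frac{z_j^\top z_j\,\{\Delta_jU+(\Gamma z)_j^\top\nabla_jU\}-\nu U\,z_j^\top(\Gamma z)_j}{\nu(\nu+m_j-2)}.\tag{9}$$

Extend $\mathcal T_j$ linearly to all polynomials that vanish at $z_j=0$. Then $\mathcal T_jU$ vanishes at $z_j=0$, and it vanishes at $z_i=0$ whenever $U$ does. The denominator in (9) is at least $m/2$, and the norms of $z_j^\top z_j$ and $z_j^\top(\Gamma z)_j$ are $O(\sqrt m)$. For $U$ of bounded degree, (1) gives
$$\|\mathcal T_jU\|_*\lesssim m^{-1/2}\big(\|U\|_*+\|\Delta_jU\|_*\big).\tag{10}$$

Set $V=\mathcal T_l\mathcal T_jU_\gamma$. Differentiating (9), we find
$$\Delta_l\mathcal T_jU=\mathcal T_j\Delta_lU+\frac{2\{z_j^\top z_j\,\nabla_j^\top\Gamma_{jl}\nabla_lU-\nu\,z_j^\top\Gamma_{jl}\nabla_lU\}}{\nu(\nu+m_j-2)}.$$
Since $\|\Gamma_{jl}\|_F^2\le w_{jl}$, the bounds (1) and (10) yield
$$\|V\|_*\lesssim\frac1m\Big\{(1+\sqrt{w_{jl}})\|U_\gamma\|_*+\|\Delta_jU_\gamma\|_*+\|\Delta_lU_\gamma\|_*+\|\Delta_j\Delta_lU_\gamma\|_*\Big\}.$$

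Each of the four norms is $O(\sqrt{w_\gamma})$. To see this, note that a Laplacian applied to a product of forms $z_a^\top Qz_b$ produces a bounded number of terms. In each term, either two forms are joined by multiplying their matrices, or a form with both ends in the same block is replaced by its trace. No factor of $U_\gamma$ has both ends in the same block, so every trace contains at least two of the original matrices. Such a trace, like the Frobenius norm of a product, is bounded by the product of the Frobenius norms. This proves (8).

**Step 3: summation over the walks.** Insert the polynomials $V=V_{\gamma,\mathbf u}$ into (6). The derivative becomes $\frac12\int h\psi$, where
$$\psi=\sum_{\gamma\in\mathcal W}\int\theta_\gamma\,V_{\gamma,\mathbf u}(-\nabla)p_{\Gamma_\gamma(\mathbf u)}\,d\mathbf u.$$
By (7) we have $\Gamma_\gamma<2R_\tau$, so $\int\psi^2/p_{R_\tau}<\infty$. The Cauchy–Schwarz inequality and (2) give
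$$\Big|\frac d{d\tau}E_\tau h\Big|\le(E_\tau h^2)^{1/2}\Big\|\sum_{\gamma\in\mathcal W}\Psi_\gamma\Big\|_*,\qquad\Psi_\gamma(z)=\int\theta_\gamma\,V_{\gamma,\mathbf u}(z)\,e^{z^\top(\Gamma_\gamma(\mathbf u)-R_\tau)z/2}\,d\mathbf u.$$

The function $\Psi_\gamma$ vanishes when $z_i=0$ for an index $i$ of $\gamma$. A monomial can therefore occur in $\Psi_\gamma$ only if it involves every block of $\gamma$. A monomial of degree $n$ involves at most $n$ blocks, so it occurs for at most $\sum_{p\le q}n^{p+1}\lesssim2^n$ walks. Applying Cauchy–Schwarz to each coefficient, we get
$$\Big\|\sum_\gamma\Psi_\gamma\Big\|_*^2\lesssim\sum_\gamma E|\Psi_\gamma(\sqrt2Z)|^2.$$
For $Q=\Gamma_\gamma(\mathbf u)-R_\tau$, inequality (7) gives
$$E|e^{Z^\top QZ}|^4=\det(I-16Q^2)^{-1/2}\le(1-16\|Q\|_F^2)^{-1/2}\le\sqrt2.$$
Also $E|V(\sqrt2Z)|^4\lesssim\|V\|_*^4$ by (1). Together with (8), this shows that
$$\Big\|\sum_\gamma\Psi_\gamma\Big\|_*^2\lesssim\frac1{m^2}\sum_{\gamma\in\mathcal W}(1+w_{j_0j_1})\,w_\gamma.\tag{11}$$

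**Step 4: counting the walks.** The factor $1+w_{j_0j_1}$ is at most $2$ unless $j_0$ and $j_1$ are both heavy. In that case $p=1$, and the additional contribution to the sum is at most $\sum w_{jl}^2$. It remains to bound $\sum_{\mathcal W}w_\gamma$.

Let $W$ be the restriction of $[w_{jl}]$ to the light indices. Its row sums $r_j'\le r_j$ are at most one, so $\|W\|\le1$. There are three kinds of stopped walks.

(a) *The walk contains a heavy index.* Then either $p=1$, or only $j_p$ is heavy. Summing over $j_0,j_1,\dots$ in turn, we see that these walks contribute at most
$$(q+1)\sum_{j\text{ heavy}}r_j\lesssim\sum_j\min(r_j,r_j^q).$$

(b) *All indices are light, and $j_p=j_i$ for some $i\le p-2$.* Fix $p$ and $i$. Each of the sums over $j_0,\dots,j_{i-1}$ costs a factor of at most one. What remains is at most $\operatorname{tr}W^{p-i}\le\|W\|_F^2$.

(c) *All indices are light, and $p=q$.* These walks contribute at most $\mathbf 1^\top W^q\mathbf 1\le\sum_{j\text{ light}}r_j^q$. This is a known inequality for walks (see Fiol and Garriga, 2009), with the following proof. On the light walks of length $q$ with $w_\gamma>0$, the measure $w_\gamma/\prod_{i=1}^{q-1}r'_{j_i}$ has marginal $(r_j')$ at each position. Moreover, $\prod_{i=1}^{q-1}r'_{j_i}\le(q-1)^{-1}\sum_{i=1}^{q-1}(r'_{j_i})^{q-1}$. Integrating this inequality against that measure gives the bound.

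The right-hand side of (11) is thus $O(\delta^2+\eta_q^2)$, which proves Proposition 1. ∎

### 3.3 The lower bounds

Assume $\delta>0$, and define
$$\xi_j=\frac{S_j-ES_j}{\sqrt m},\qquad G=\frac1{m\delta}\sum_{j\ne l}w_{jl}\,\xi_j\xi_l.$$
Since $E_\tau\xi_j\xi_l=2\tau^2w_{jl}/m$ for $j\neq l$, we have $E_\tau G=2\tau^2\delta$. The variance formula for Gaussian quadratic forms gives $E_\tau(\sum_lb_l\xi_l)^2\lesssim\sum_lb_l^2$ for all real $b_l$. By the Gaussian Poincaré inequality, Cauchy–Schwarz and hypercontractivity,
$$\operatorname{Var}_\tau G\lesssim\frac1{m^2\delta^2}\sum_jE_\tau\Big[\frac{S_j}m\Big(\sum_lw_{jl}\xi_l\Big)^2\Big]\lesssim\frac1{m^2\delta^2}\sum_{j,l}w_{jl}^2=1.$$
Chebyshev's inequality for the event $\{G>\delta\}$, at $\tau=0$ and at $\tau=1$, gives $1-\mathrm{TV}\lesssim\delta^{-2}$. In particular, $\mathrm{TV}\ge1/2$ once $\delta$ exceeds a constant $\delta_1$.

Now let $\delta\le\delta_1$ and $\eta_q\le K'\delta$. Hypercontractivity gives $E_\tau G^6\lesssim1$. Apply Proposition 1 to $h=\sin(\lambda G)-\lambda G$, which satisfies $|h|\le\lambda^3|G|^3$ for $\lambda>0$. We obtain
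$$2\,\mathrm{TV}\ge E_1\sin(\lambda G)-E_0\sin(\lambda G)\ge2\lambda\delta-C\lambda^3\delta.$$
A sufficiently small constant $\lambda$ gives $\mathrm{TV}\gtrsim\delta$. This completes the proof of Theorem 2. ∎

### 3.4 Stationary processes

Put $\varphi_s(x)=\sum_nD_{sn}e^{inx}$ and $\langle\varphi,\psi\rangle_f=(2\pi)^{-1}\int_{-\pi}^\pi\varphi\bar\psi f$. The $\varphi_s$ are orthonormal for $f=1$, and $\omega_{st}:=\operatorname{Cov}(Y_s,Y_t)=\langle\varphi_s,\varphi_t\rangle_f$. Summing the geometric series gives
$$|\varphi_s(x)|\lesssim\frac{\sqrt N}{1+N\big||x|-x_s\big|},\qquad|x|\le\pi.\tag{12}$$

We use two classical consequences of (A1) (Muckenhoupt, 1972; Hunt et al., 1973). Both hold for $f$ and for $1/f$, with constants depending only on $K$.

- The Hardy–Littlewood maximal operator $\mathcal M$ and the Fourier projections onto intervals of integers are bounded on $L^2(f)$.
- There is $\beta\in(0,1)$ such that $\int_{I'}f\lesssim(|I'|/|I|)^{2-\beta}\int_If$ for all intervals $I\subset I'$.

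The next lemma is a weighted Marcinkiewicz–Zygmund inequality of a standard kind.

**Lemma 2.** *Under (A1), $\|\sum_sb_s\varphi_s\|_f^2\asymp\sum_s|b_s|^2f_s$ for all coefficients $b_s$.*

*Proof.* Let $v$ be the de la Vallée Poussin kernel whose Fourier coefficients equal one for $|n|\le N$. It satisfies $|v(x)|\lesssim N(1+N|x|)^{-2}$ on $[-\pi,\pi]$. Put
$$g(x)=(2N)^{-1/2}\sum_sc_sb_s\{v(x-x_s)+v(x+x_s)\}.$$
Then $\sum b_s\varphi_s$ is obtained from $g$ by the Fourier multiplier $c_n1_{[0,N]}(n)$, which is a convex combination of two projections. Moreover, $|g|\lesssim\sqrt N\,\mathcal M\big(\sum_s|b_s|(1_{I_s}+1_{-I_s})\big)$. Since $f$ is even, the upper bound follows.

For the lower bound, orthonormality gives
$$\sum_s|b_s|^2f_s\le\Big\|\sum_sb_s\varphi_s\Big\|_f\,\Big\|\sum_sb_sf_s\varphi_s\Big\|_{1/f}.$$
By the upper bound for $1/f$ and by (A1), the last factor is $O\big((\sum|b_s|^2f_s)^{1/2}\big)$. ∎

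*Proof of Theorem 1.* Let $X_j=C_0F_j^{-1/2}(Y_s)_{s\in B_j}$ for $j\in J$. By Lemma 2 and (A2), a suitable constant $C_0$ gives $I\le R\le\kappa I$, with $\kappa$ depending only on $K$. The variables $\log S_j$ and $Y_j^*$ differ by constants. Lemma 1 therefore gives
$$\rho_J\asymp\delta,\qquad w_{jl}\asymp\frac1{F_jF_l}\sum_{s\in B_j,\,t\in B_l}\omega_{st}^2.\tag{13}$$
By Theorem 2, it suffices to find $q=q(K)$ with $\eta_q\lesssim\delta$.

For any set $A\subset[-\pi,\pi]$, we can write $\omega_{st}=\langle\varphi_s1_{A^c},\varphi_t\rangle_f+\langle\varphi_s,\varphi_t1_A\rangle_f$. The upper bound in Lemma 2 is equivalent to a Bessel inequality for the functions $\varphi_s/\sqrt{f_s}$. Apply it in $t$ to the first term and in $s$ to the second. For $J'\subset J\setminus\{j\}$, this gives
$$\sum_{l\in J'}w_{jl}\lesssim\sum_{s\in B_j}\frac{\|\varphi_s1_{A^c}\|_f^2}{F_j}+\sum_{l\in J'}\sum_{t\in B_l}\frac{\|\varphi_t1_A\|_f^2}{F_l}.\tag{14}$$

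Let $H\ge4$, $H'=\lfloor H^{\beta/3}\rfloor\le H/2$ and $J'=\{l\in J:|l-j|>H\}$. Let $A$ be the union of the cells $\pm I_s$ belonging to the bins $B_i$ with $|i-j|\le H'$. By (12), the right-hand side of (14) is at most a constant times
$$\sum_{|i-j|>H'}\frac{F_i}{F_j(i-j)^2}+\Big(\sum_{|i-j|\le H'}\frac{F_i}{F_j}\Big)\sum_{|l-j|>H}\frac{F_j}{F_l(l-j)^2}.$$
The growth property of $f$ and $1/f$, together with Jensen's inequality and (A1), gives
$$\sum_{|i-j|\le n}\Big(\frac{F_i}{F_j}+\frac{F_j}{F_i}\Big)\lesssim n^{2-\beta},\qquad n\geq 1.$$
Summing over dyadic ranges, we find
$$\sum_{l\in J,\ |l-j|>H}w_{jl}\lesssim (H')^{-\beta}+(H')^2H^{-\beta}\lesssim H^{-\zeta},\qquad\zeta=\beta^2/3.$$

Put $v_j=\sum_lw_{jl}^2$. Cauchy–Schwarz on the remaining indices gives $r_j\lesssim\sqrt{Hv_j}+H^{-\zeta}$. If $v_j\ge1$, take $H=4$, which gives $r_j\lesssim v_j$. If $0<v_j<1$, take $H=\lceil4v_j^{-1/2}\rceil$, which gives $r_j\lesssim v_j^{\zeta/2}$. If $v_j=0$, then $r_j=0$. With $q=\lceil2/\zeta\rceil$ we thus have $\min(r_j,r_j^q)\lesssim v_j$ in all cases, and so $\eta_q\lesssim\delta$. ∎

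## 4 Application

### 4.1 The amount of averaging needed for independence

Fix $0<\epsilon<M$ and $L>0$. Let $\mathcal F_0$ be the class of spectral densities with $\epsilon\le f\le M$. For $0<\alpha<1$, let $\mathcal F_\alpha$ consist of those $f\in\mathcal F_0$ that satisfy $|f(x)-f(y)|\le L|x-y|^\alpha$.

**Corollary 1.** *For all $m$, and all $T$ larger than a constant depending on the class,*
$$\sup_{f\in\mathcal F_\alpha}\mathrm{TV}\asymp\begin{cases}\min\big\{1,\ (k^{1-4\alpha}/m^{3-4\alpha})^{1/2}\big\},&0<\alpha<3/4,\\[2pt]1/k,&3/4<\alpha<1,\end{cases}$$
*and*
$$\min\{1,(k/m^3)^{1/2}\}\lesssim\sup_{f\in\mathcal F_0}\mathrm{TV}\lesssim(k/m^3)^{1/2}\log(2m).$$

Suppose that $T\to\infty$. If $\alpha>1/4$, no averaging is needed. If $0<\alpha\le1/4$, independence holds uniformly over $\mathcal F_\alpha$ if and only if $m/k^{(1-4\alpha)/(3-4\alpha)}\to\infty$. Over $\mathcal F_0$, the condition $m\gg k^{1/3}\log^{2/3}k$ suffices, and the exponent $1/3$ cannot be lowered.

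*Proof.* By Theorem 1 and (13), it suffices to estimate $\delta$. Note that $k\asymp N\asymp mT$.

*An exact formula.* Write $\omega_{st}(g)=\langle\varphi_s,\varphi_t\rangle_g$, which is linear in $g$. For even $g$, time reversal shows that it vanishes when $s-t$ is odd. Let $g(x)=\sigma_0+2\sum_{n=1}^{N-1}\sigma_n\cos nx$, let $\tilde g(x)=2\sum\sigma_n\sin nx$ be its conjugate, and put
$$\Phi(x,y)=\{\tilde g(x)-\tilde g(y)\}\cot\frac{x-y}2.$$
For $x=x_s\neq y=x_t$ with $s-t$ even, we claim that
$$\omega_{st}(g)=\frac{c_sc_t}N\Big[-\frac{\Phi(x,y)+\Phi(x,-y)}2+(\sqrt2-1)\{g(x)+g(y)-2\sigma_0\}\Big].\tag{15}$$

Let $u_s(\lambda)=\sum_{n=0}^Nc_n^2\cos(nx_s)e^{in\lambda}$. Summing the geometric series gives
$$u_s\bar u_t=\frac{1-(-1)^s\cos N\lambda}2\Big[-1+\frac1{\cos x-\cos y}\Big(\frac{\sin^2x}{\cos\lambda-\cos x}-\frac{\sin^2y}{\cos\lambda-\cos y}\Big)\Big].$$
For $0<x<\pi$, the principal value of $(2\pi)^{-1}\int_{-\pi}^\pi\cos(n\lambda)\sin x/(\cos\lambda-\cos x)\,d\lambda$ equals $\sin nx$. The function $g(\lambda)\cos N\lambda$ has mean zero and conjugate $g(\lambda)\sin N\lambda$, which vanishes at $x$ and $y$. Hence
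$$\langle u_s,u_t\rangle_g=-\frac{\sigma_0}2+\frac{\tilde g(x)\sin x-\tilde g(y)\sin y}{2(\cos x-\cos y)}=-\frac{\sigma_0}2-\frac{\Phi(x,y)+\Phi(x,-y)}4.$$
Finally,
$$\varphi_s=\sqrt{2/N}\,c_s\big\{u_s+(2^{-1/2}-\tfrac12)(1+(-1)^se^{iN\lambda})\big\},$$
and $\langle u_s,1\rangle_g=(-1)^s\langle u_s,e^{iN\lambda}\rangle_g=g(x)/2$. Expanding the inner product gives (15).

*Upper bounds.* Let $f\in\mathcal F_\alpha$ with $\alpha>0$, and let $g$ be its Fejér mean of degree $N-1$. Then $\|f-g\|_\infty\lesssim N^{-\alpha}$, and by Privalov's theorem $\tilde g$ is $\alpha$-Hölder with a bounded constant (Zygmund, 2002). Formula (15) bounds $\omega_{st}(g)$, while (12) gives $|\omega_{st}(f-g)|\lesssim N^{-\alpha}\log(1+|s-t|)/|s-t|$. Together they show that
$$|\omega_{st}|\lesssim N^{-\alpha}|s-t|^{\alpha-1},\qquad s\ne t.\tag{16}$$
Summing over two bins, adjacent or not, gives $w_{jl}\lesssim T^{-2\alpha}|j-l|^{2\alpha-2}$. Therefore
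$$\delta^2\lesssim m^{-2}T^{1-4\alpha}\sum_{n\le T}n^{4\alpha-4},$$
which gives both upper bounds for $\alpha>0$.

For $f\in\mathcal F_0$, apply (14) with $A$ the union of the cells $\pm I_s$, $s\in B_j$. By (12),
$$r_j\lesssim\sum_{s\in B_j}\sum_{t\notin B_j}(s-t)^{-2}\lesssim\log(2m).$$
Hence $\delta^2\le m^{-2}\sum_jr_j^2\lesssim m^{-2}T\log^2(2m)$.

*Lower bounds.* Let $0\le\alpha<3/4$. Take $f(x)=(\epsilon+M)/2+a\cos px$ with $p=\lfloor T/100\rfloor$ and $a=cp^{-\alpha}$. For a small constant $c$, this function belongs to $\mathcal F_\alpha$.

Consider the indices $j$ such that, throughout the frequency range of bins $j$ to $j+2$, we have $x\in[\pi/4,3\pi/4]$ and $|\cos px|\ge1/2$. For large $T$, these form a fixed positive fraction of all $j$. If $s\in B_j$ and $t\in B_{j+2}$, then $p|x_s-x_t|\le1/10$, so
$$|\Phi(x_s,x_t)|=2a\Big|\cos\frac{p(x_s+x_t)}2\,\sin\frac{p(x_s-x_t)}2\,\cot\frac{x_s-x_t}2\Big|\ge\frac{ap}2.$$
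The other terms inside the bracket in (15) are $O(a)$. At least $m^2/2$ of these pairs have $s-t$ even. Thus $w_{j,j+2}\gtrsim(map/N)^2\asymp T^{-2\alpha}$, and $\delta^2\gtrsim m^{-2}T^{1-4\alpha}$.

For $\alpha>3/4$, take $p=1$ and a small constant $a$. For even $s-t\neq0$, formula (15) reads
$$\omega_{st}=(\sqrt2-2)\,a\,c_sc_t(\cos x_s+\cos x_t)/N.$$
Hence $w_{jl}\gtrsim T^{-2}$ for distinct bins in $[0,\pi/3]$ with $j-l$ even, and $\delta\gtrsim1/(mT)$. ∎

### 4.2 The regression model

Above smoothness $1/4$, the marginals can also be replaced by those of the usual regression model. Let $\mu_j=m_j^{-1}\sum_{s\in B_j}\omega_{ss}$.

**Corollary 2.** *Let $f\in\mathcal F_\alpha$ with $1/4<\alpha<3/4$. For every $m$, the law of $(Y_j^*)_{j\le T}$ is within total variation distance $O(T^{1/2-2\alpha})$ of the law of independent variables*
$$\log\mu_j+\log(\chi^2_{m_j}/m_j),\qquad j=1,\dots,T.$$

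*Proof.* By Corollary 1, we may replace the law by the product of its marginals. For $m=1$ there is nothing more to prove, so let $m\ge2$.

Put $Q_j=\mu_j^{-1}[\omega_{st}]_{s,t\in B_j}-I$, a matrix of trace zero. By (12), $|\omega_{ss}-f(x_s)|\lesssim N^{-\alpha}$. Combining this with (16) and bounding row sums gives $\|Q_j\|\lesssim T^{-\alpha}$.

Interpolate through the block-diagonal matrices with blocks $I+\tau Q_j$, whose spectra lie in $[\epsilon/M,M/\epsilon]$. By (3) and (9), the derivative of the expectation of a bounded $h$ is $\frac12\Lambda(\sum_jV_j)$, where
$$V_j=\mathcal T_j(z_j^\top Q_jz_j)=\frac\tau{m_j}\big\{z_j^\top z_j\;z_j^\top Q_j^2z_j-(z_j^\top Q_jz_j)^2\big\}.$$
The $V_j$ are orthogonal, and $\|V_j\|_*\lesssim\|Q_j\|^2$ by (1). After a constant rescaling, (2) bounds the derivative by $C\|h\|_\infty(\sum_j\|Q_j\|^4)^{1/2}\lesssim\|h\|_\infty T^{1/2-2\alpha}$. ∎

### 4.3 Long memory

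Let $|d|<1/2$, and suppose that $f$ is differentiable on $(0,\pi)$ with
$$f(x)\asymp x^{-2d},\qquad|f'(x)|\lesssim x^{-2d-1}.$$
This covers fractional Gaussian noise and stationary invertible ARFIMA processes.

**Corollary 3.** *Discard the first $\ell\ge1$ bins, that is, the lowest $n=m\ell$ frequencies. Then the set $J$ of all remaining bins satisfies*
$$\mathrm{TV}_J\lesssim\log^2(2n)/n.$$

In particular, take $m=1$ and let $n\to\infty$ arbitrarily slowly. Then the whole vector of errors $\log(Y_s^2/\omega_{ss})$, $n\le s\le N$, is asymptotically an i.i.d. $\log\chi_1^2$ sample in total variation.

*Proof.* Assumption (A1) holds. So does (A2) for $j\ge2$, since $f_s\asymp x_s^{-2d}$ for $s\ge1$.

The following covariance bound is of the type used by Robinson (1995). Let $1\le s<t$ and $g(u)=N^{-2d}f(\pi u/N)$. By orthogonality, we may subtract $f(x_t)$ from $f$ in $\omega_{st}$. Then (12) gives
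$$N^{-2d}|\omega_{st}|\lesssim\int_0^N\frac{|g(u)-g(t)|\,du}{(1+|u-s|)(1+|u-t|)}.$$
We split the integral into three ranges.

- The range $u\ge2t$ contributes $O(t^{-2d-1})$.
- On $t/2\le u\le2t$, the derivative bound gives a contribution $O(t^{-2d-1}\log 2t)$.
- On $u\le t/2$, bound the numerator by $g(u)+g(t)$ and split at $u=s/2$. The contribution is $O\{\max(s^{-2d},t^{-2d})\,t^{-1}\log2t\}$.

Consequently,
$$\frac{|\omega_{st}|}{\sqrt{f_sf_t}}\lesssim\Big(\frac ts\Big)^{|d|}\frac{\log2t}t\le\frac{\log2t}{\sqrt{st}}.$$
By (13) and Cauchy–Schwarz within each pair of bins,
$$\delta^2\lesssim\sum_{n\le s<t}\frac{\log^4(2t)}{s^2t^2}\lesssim\frac{\log^4(2n)}{n^2}.$$
Theorem 1 completes the proof. ∎

## 5 Discussion

The covariances studied by Ephraim and Roberts (2005) and by Klockmann and Krivobokova (2023) determine, up to constants, the largest error in the probability of any event that results from treating the log-average periodogram as independent. That error can be small although the spectral components themselves are far from independent. For $m=1$, it is governed by the sum of the fourth powers of their correlations, whereas their own distance to independence is governed by the sum of the squares.

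The proof of Theorem 1 uses only three properties of the transform and the bins. The matrix $D$ is orthogonal. Its $s$-th row is a sinusoid of amplitude $O(k^{-1/2})$ and frequency $x_s+O(1/k)$, up to the weights $c_n$. The bins are consecutive and have sizes between $m$ and $2m$. Theorem 1 therefore also holds for the ordinary Fourier periodogram, if the sine and the cosine at each frequency are placed in the same bin.

Some questions remain open. We have not determined the logarithmic factors in Corollary 1 at $\alpha=0$ and $\alpha=3/4$, nor whether the logarithm in Corollary 3 is needed. Gaussianity is used throughout. Finally, we conjecture that the term $\eta_q$ can be removed from Theorem 2. By Hölder's inequality, this is true, with constants depending also on $p$ and on the bound, whenever $\max_j\sum_l\min(1,w_{jl})^p$ is bounded for some $p<1$.

## References

Bargmann, V. (1961). On a Hilbert space of analytic functions and an associated integral transform, Part I. *Comm. Pure Appl. Math.*, 14:187–214.

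Brydges, D. C. and Kennedy, T. (1987). Mayer expansions and the Hamilton–Jacobi equation. *J. Stat. Phys.*, 48:19–49.

Choudhuri, N., Ghosal, S., and Roy, A. (2004). Contiguity of the Whittle measure for a Gaussian time series. *Biometrika*, 91:211–218.

Devroye, L., Mehrabian, A., and Reddad, T. (2018). The total variation distance between high-dimensional Gaussians. arXiv:1810.08693.

Ephraim, Y. and Roberts, W. J. (2005). On second-order statistics of log-periodogram with correlated components. *IEEE Signal Process. Lett.*, 12:625–628.

Faÿ, G. (2008). Moment bounds for non-linear functionals of the periodogram. arXiv:0807.5096.

Fiol, M. A. and Garriga, E. (2009). Number of walks and degree powers in a graph. *Discrete Math.*, 309:2613–2614.

Golubev, G. K., Nussbaum, M., and Zhou, H. H. (2010). Asymptotic equivalence of spectral density estimation and Gaussian white noise. *Ann. Statist.*, 38:181–214.

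Helson, H. and Szegő, G. (1960). A problem in prediction theory. *Ann. Mat. Pura Appl.*, 51:107–138.

Hunt, R., Muckenhoupt, B., and Wheeden, R. (1973). Weighted norm inequalities for the conjugate function and Hilbert transform. *Trans. Amer. Math. Soc.*, 176:227–251.

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

Klockmann, K. and Krivobokova, T. (2023). On second-order statistics of the log-average periodogram for Gaussian processes. arXiv:2306.10920.

Klockmann, K. and Krivobokova, T. (2024). Efficient nonparametric estimation of Toeplitz covariance matrices. *Biometrika*, asae002.

Muckenhoupt, B. (1972). Weighted norm inequalities for the Hardy maximal function. *Trans. Amer. Math. Soc.*, 165:207–226.

Nourdin, I., Nualart, D., and Peccati, G. (2016). Strong asymptotic independence on Wiener chaos. *Proc. Amer. Math. Soc.*, 144:875–886.

Pérez Castillo, I., Leyvraz, F., Gómez Quintanar, M. E., and Álvarez Ballesteros, A. (2026). Beyond Whittle: exact finite-time multispectral statistics from a single Brownian trajectory in a harmonic trap. arXiv:2604.10323.

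Robinson, P. M. (1995). Log-periodogram regression of time series with long range dependence. *Ann. Statist.*, 23:1048–1072.

Talagrand, M. (2011). *Mean Field Models for Spin Glasses, Volume I*. Springer.

Vecer, J. (2026). A sharp quantitative Craig theorem in Wasserstein distance. arXiv:2612.17561.

Zygmund, A. (2002). *Trigonometric Series*, 3rd edition. Cambridge University Press.
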